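\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\frob}[2]{\langle #1,\,#2\rangle_\mathrm{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\sign}{sign}

\title{An Elementary Proof of a Corrected Isometry Theorem\\ for the Dependence Contribution Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of measuring distance between causal structures by a kernel on data.
The main theorem of Markham, Das and Grosse-Wentrup asserts that an affine function of their (unnormalized) dependence contribution kernel, evaluated on representatives of classes of sample sets, is a metric isometric to Hamming distance on unconditional equivalence classes of ancestral graphs.
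We show that this is false as printed: at every large sample size, every sample set has negative distance from itself.
We then give an elementary proof of a corrected theorem.
It keeps the feature map, the kernel, both sets of classes, the graph metric and the bijection.
It changes the two constants of the affine function, specifies the representatives, and requires enough samples, about \(2m^2\) for \(m\) variables at the usual significance levels.
None of these three amendments can be omitted.
The proof builds one three-valued data matrix for each graph, after which the isometry is a single inner product computation.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a population mixes several causal structures, it is natural to cluster the data first and then learn one structure for each cluster.
This calls for a distance between data that reflects a distance between causal graphs.
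\citet{markham2022kernel} proposed the \emph{dependence contribution kernel} for this purpose.
Their main result, Theorem 12, states that a distance \(\delta\) computed from the kernel makes a space of classes of sample sets isometric to a space of classes of ancestral graphs.

Their argument puts group structures on graphs and on sign matrices, proves the groups isomorphic, checks the metric axioms in each space, and finally replaces sign matrices by mean feature matrices.
It has two gaps.
It presumes that every sign pattern comes from some sample set, and the final replacement preserves signs but not inner products.
In fact the printed statement is false (Proposition~\ref{prop:false}), so what we prove is a corrected statement (Theorem~\ref{thm:main}) and not the literal one.

One idea closes both gaps and makes the group theory and the axiom checking unnecessary.
For each graph we write down a sample set whose mean feature matrix has a constant diagonal, the value \(+\varepsilon\) on edges, and the value \(-\varepsilon\) on non-edges.
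These matrices are the vertices of a cube, and their inner products are an affine function of Hamming distance.
We use no result of the original paper.
At significance levels \(\alpha\le 1/4\), the only tool beyond matrix algebra is the intermediate value theorem for a quadratic.
Larger levels also use Dirichlet's approximation theorem.

After a review of related work, Section~\ref{sec:theory} evaluates the feature map on nested indicator vectors (Section~\ref{sec:cov}), constructs the sample sets (Section~\ref{sec:graphs}), and deduces the isometry (Section~\ref{sec:kernel}).
Section~\ref{sec:app} applies the same formulas to refute the printed statement and to treat a second normalization of the feature map.
Section~\ref{sec:disc} discusses the scope of the result.

\subsection{Related Work}

The closest work is that of \citet{markham2022kernel}.
Definitions~\ref{def:map}, \ref{def:spaces} and \ref{def:kernel} below are theirs, apart from the free constants in the last.
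So is the plan of expressing Hamming distance through sign matrices and then using bilinearity.
\citet{liu2025} develop a \(u\)-centered variant of the feature map and state an isomorphism with a space of causal graphs for it.
We know of no earlier correction or second proof of the isometry theorem.
Ancestral graphs are due to \citet{richardson2002}.
For directed acyclic graphs, unconditional equivalence and the associated graphs are studied by \citet{textor2015} and \citet{markham2022uec}.

The ingredients of our construction are classical.
Distance covariance was introduced by \citet{szekely2007}.
Lemma~\ref{lem:chain} is a finite form of its known representation on the real line by indicators of half-lines \citep[see][]{lyons2013}; for binary variables, see also \citet[Example 2]{raymaekers2024}.
Encoding a graph by sets that share one element for each edge is the standard proof that every graph is an intersection graph \citep{marczewski1945,erdos1966}.
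What we add is an interpolation between two set systems that places edges and non-edges symmetrically about the critical value, together with the counterexamples.

\section{Theory}\label{sec:theory}

Throughout, there are \(n\ge2\) samples and \(m\ge2\) variables (for \(m=1\) both spaces are single points).
We fix a significance level \(\alpha\in(0,1)\) and write
\[
q=\chi^2_{1-\alpha}(1)>0,\qquad \theta=q/n^2,\qquad [n]=\{1,\dots,n\}.
\]

\subsection{Distance Covariance, Dependence Contribution, and Nested Sets}\label{sec:cov}

\begin{defn}\label{def:map}
For nonconstant \(x\in\mathbb{R}^n\), let \(D(x)\) be the matrix with entries \(|x_i-x_{i'}|\), and let \(\mu(x)\) be the mean of its entries.
With the centering matrix \(H=I-\frac1n\one\one^\top\), put \(Z(x)=HD(x)H/\mu(x)\).
A \emph{sample set} is a real \(n\times m\) matrix \(S\) whose columns \(x^1,\dots,x^m\) are nonconstant, so that each \(Z(x^j)\) is defined.
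The \emph{dependence contribution map} assigns to row \(i\) of \(S\) the \(m\times m\) matrix
\[
\varphi(S_{i,\cdot})_{j,k}=\sum_{i'=1}^n Z(x^j)_{i,i'}\,Z(x^k)_{i,i'}-\frac qn\,1_{j\ne k}.
\]
Its mean over the rows is \(\bar\varphi(S)=\frac1n\sum_i\varphi(S_{i,\cdot})\).
\end{defn}

In terms of the standardized squared distance covariance \(G(x,y)=n^{-2}\frob{Z(x)}{Z(y)}\), where the subscript denotes the Frobenius inner product, this says
\begin{equation}\label{eq:mean}
\bar\varphi(S)_{j,k}=n\big(G(x^j,x^k)-\theta\,1_{j\ne k}\big).
\end{equation}
We compute \(G\) from indicator vectors.
For nonempty proper subsets \(A,B\) of \([n]\), put \(f_A=\one_A/\mu(\one_A)\) and \(u_A=H\one_A/\norm{H\one_A}\), and let
\[
\rho(A,B)=u_A^\top u_B=\frac{n|A\cap B|-|A||B|}{\sqrt{|A|(n-|A|)\,|B|(n-|B|)}}
\]
be the product-moment correlation of the two indicators.

\begin{lemma}\label{lem:chain}
Let \(x=\sum_A w_Af_A\) and \(y=\sum_B v_Bf_B\) be convex combinations, each taken over a chain of nested nonempty proper subsets of \([n]\). Then
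\[
G(x,y)=\sum_{A,B}w_Av_B\,\rho(A,B)^2.
\]
\end{lemma}

\begin{proof}
We have \(D(\one_A)=\one_A\one^\top+\one\one_A^\top-2\,\one_A\one_A^\top\) and \(\mu(\one_A)=\frac2n\norm{H\one_A}^2\).
Since \(H\one=0\), this gives \(HD(f_A)H=-n\,u_Au_A^\top\).
As \(A\) runs through a chain, the differences \((f_A)_i-(f_A)_{i'}\) never take opposite signs, so \(D(x)=\sum_Aw_AD(f_A)\) and \(\mu(x)=1\).
Hence \(Z(x)=-n\sum_Aw_Au_Au_A^\top\), and similarly for \(y\).
Finally, \(\frob{u_Au_A^\top}{u_Bu_B^\top}=\rho(A,B)^2\).
\end{proof}

\subsection{Causal Graphs as Sample Sets}\label{sec:graphs}

Two ancestral graphs on \([m]\) are \emph{unconditionally equivalent} if the same pairs of vertices are m-connected given the empty set, that is, joined by a path without colliders.
Every bidirected graph is ancestral, and all inner vertices of its paths are colliders, so its m-connected pairs are just its edges.
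Each class therefore contains exactly one bidirected graph, and we may identify the classes with the simple graphs on \([m]\).

\begin{defn}\label{def:spaces}
Let \(\mathbb{U}^m\) be the set of these classes, and let \(d(\U,\U')\) be the number of ordered pairs of distinct vertices that are adjacent in exactly one of \(\U,\U'\).
Let \(a(\U)\) be the \(m\times m\) matrix with \(1\) on the diagonal and on edges, and \(-1\) elsewhere.
For a square matrix \(Y\), let \(\sign Y\) have \(1\) on the diagonal and wherever \(Y\) is positive, and \(-1\) elsewhere.
Let \(\mathbb{K}^{n,m}\) be the set of sample sets modulo equality of \(\sign\bar\varphi(S)\).
Finally, let \(b(\U)\in\mathbb{K}^{n,m}\) be the class with \(\sign\bar\varphi(S)=a(\U)\), if there is one.
\end{defn}

The original paper writes the Hamming metric \(d\) equivalently, as \(m^2-m\) minus the number of ordered pairs on which the graphs agree.
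Counting \(+1\) for each agreement and \(-1\) for each disagreement gives
\begin{equation}\label{eq:hamming}
\frob{a(\U)-I}{a(\U')-I}=m^2-m-2d(\U,\U').
\end{equation}

Our sample sets will interpolate between small sets, whose squared correlations lie below \(\theta\), and larger sets, which encode the graph.
We first choose their sizes.
Write
\[
g(s,t)=\left(\frac{nt-s^2}{s(n-s)}\right)^2
\]
for the value of \(\rho^2\) on two sets of size \(s\) with \(t\) common elements.

\begin{lemma}\label{lem:sizes}
There is a number \(n_0=n_0(m,\alpha)\) such that for every \(n\ge n_0\) there are integers \(0\le t<r\) and \(s=r+m-1\) with
\begin{equation}\label{eq:sizes}
ms\le n,\qquad g(r,t)<\theta,\qquad \Delta:=g(s,t+1)-g(s,t)>2\theta.
\end{equation}
For \(\alpha\le1/4\), one can take \(n_0=2m^2+q\) and \((t,r,s)=(0,1,m)\).
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
\Delta=\frac{n\,\big(n+2(nt-s^2)\big)}{s^2(n-s)^2}.
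\]
Suppose that \(\alpha\le1/4\), and take the stated values.
Then \(n\ge9\) and \(\sqrt q>9/8\ge n/(n-1)\), so \(g(1,0)=(n-1)^{-2}<\theta\).
Also \(ms=m^2\le n\) and \(\Delta>nq/(m^2n^2)>2\theta\).

For general \(\alpha\), fix an integer \(N\ge6/\sqrt q\).
Dirichlet's theorem \citep[Theorem 36]{hardy2008} states that for each real \(\xi\) there are integers \(1\le h\le N\) and \(r\) with \(|h\xi-r|<1/N\).
Take \(\xi=\sqrt n\) and \(t=h^2\).
As \(n\to\infty\), the number \(t\) stays bounded while \(r\) and \(s\) have order \(\sqrt n\), so eventually \(t<r\) and \(ms\le n\).
Then \(|nt-r^2|<3r/N\) and \(n-r\ge n/2\), which give \(g(r,t)<36/(Nn)^2\le\theta\).
Moreover \(nt-s^2=O(\sqrt n)\), so \(\Delta\) has order \(1/n\) and eventually exceeds \(2\theta\).
\end{proof}

\begin{lemma}\label{lem:cube}
For \(n\ge n_0\), there are \(\lambda,\varepsilon>0\) and sample sets \(Q^\U\), one for each \(\U\in\mathbb{U}^m\), such that
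\[
\bar\varphi(Q^\U)=\lambda I+\varepsilon\,\big(a(\U)-I\big).
\]
\end{lemma}

\begin{proof}
Take \(t,r,s\) as in \eqref{eq:sizes}.
Choose sets \(B_1,\dots,B_m\subset[n]\) of size \(r\) that share \(t\) common elements and are otherwise disjoint.
Enlarge them to sets \(A_j\supset B_j\) of size \(s\) as follows.
For each pair \(\{j,k\}\), add one unused element to both the \(j\)th and the \(k\)th set if the pair is an edge of \(\U\), and add a separate unused element to each of them if it is not.
There is room because \(ms\le n\).
For \(j\ne k\), with \(e=1\) for an edge and \(e=0\) for a non-edge, we have
\[
|B_j\cap B_k|=|A_j\cap B_k|=t,\qquad |A_j\cap A_k|=t+e.
\]
Let \(Q^\U\) have columns \(x^j=(1-w)f_{B_j}+wf_{A_j}\), with \(w\in[0,1]\) to be chosen.
By Lemma~\ref{lem:chain}, \(G(x^j,x^j)\) is positive and independent of \(j\) and \(\U\), while for \(j\ne k\),
\[
G(x^j,x^k)=G_e(w):=(1-w)^2g(r,t)+2w(1-w)\beta+w^2g(s,t+e),
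\]
where \(\beta=\rho(A_j,B_k)^2\) is independent of \(j\), \(k\) and \(\U\).

By \eqref{eq:sizes}, the quadratic \(G_0+G_1\) is below \(2\theta\) at \(w=0\) and above \(2\theta\) at \(w=1\).
Fix \(w\in(0,1)\) at which it equals \(2\theta\).
Since \(G_1-G_0=w^2\Delta\), we get \(G_1=\theta+w^2\Delta/2\) and \(G_0=\theta-w^2\Delta/2\).
Now \eqref{eq:mean} gives the claim, with \(\lambda=nG(x^1,x^1)\) and \(\varepsilon=nw^2\Delta/2\).
\end{proof}

At the usual significance levels these matrices are easy to picture.
Up to row order and scale, \(Q^\U\) stacks a multiple of the identity matrix, the edge--vertex incidence matrix of \(\U\), two unit rows for each non-edge, and rows of zeros.

\subsection{The Kernel Isometry}\label{sec:kernel}

\begin{defn}\label{def:kernel}
The unnormalized \emph{dependence contribution kernel} between rows of sample sets \(Q,Q'\) is \(\gamma(Q_{i,\cdot},Q'_{i',\cdot})=\frob{\varphi(Q_{i,\cdot})}{\varphi(Q'_{i',\cdot})}\).
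For constants \(c_0,c_1\), put
\[
\delta_{c_0,c_1}(Q,Q')=c_0-\frac{c_1}{n^2}\sum_{i,i'=1}^n\gamma(Q_{i,\cdot},Q'_{i',\cdot}).
\]
\end{defn}

The distance of the original theorem is \(\delta=\delta_{m^2,1/2}\), evaluated on one representative of each class in \(\mathbb{K}^{n,m}\).
By bilinearity,
\begin{equation}\label{eq:bilinear}
\delta_{c_0,c_1}(Q,Q')=c_0-c_1\frob{\bar\varphi(Q)}{\bar\varphi(Q')}.
\end{equation}

\begin{theorem}\label{thm:main}
Let \(m\ge2\), \(\alpha\in(0,1)\) and \(n\ge n_0(m,\alpha)\).
Then \(b:\mathbb{U}^m\to\mathbb{K}^{n,m}\) is a well-defined bijection.
There are representatives of the classes in \(\mathbb{K}^{n,m}\), and constants \(c_0,c_1>0\) depending only on \(n,m,\alpha\), for which \(\delta_{c_0,c_1}\) is a metric and \(b\) is an isometry from \((\mathbb{U}^m,d)\) onto \((\mathbb{K}^{n,m},\delta_{c_0,c_1})\).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cube}, \(\sign\bar\varphi(Q^\U)=a(\U)\), so \(b(\U)\) exists, and we take \(Q^\U\) as its representative.
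Every \(\bar\varphi(S)\) is symmetric, so its sign matrix is \(a(\U)\) for exactly one \(\U\).
Thus \(b\) is a bijection.
By Lemma~\ref{lem:cube} and \eqref{eq:hamming},
\[
\frob{\bar\varphi(Q^\U)}{\bar\varphi(Q^{\U'})}=m\lambda^2+\varepsilon^2(m^2-m)-2\varepsilon^2d(\U,\U').
\]
Put \(c_1=1/(2\varepsilon^2)\) and \(c_0=c_1\big(m\lambda^2+\varepsilon^2(m^2-m)\big)\).
Then \eqref{eq:bilinear} reads \(\delta_{c_0,c_1}(Q^\U,Q^{\U'})=d(\U,\U')\).
In particular, \(\delta_{c_0,c_1}\) inherits the metric axioms from \(d\).
\end{proof}

The same metric can be computed without finding the representatives.
For arbitrary \(S\in b(\U)\) and \(S'\in b(\U')\), identity \eqref{eq:hamming} gives
\begin{equation}\label{eq:free}
d(\U,\U')=\tfrac12\Big(m^2-\frob{\sign\bar\varphi(S)}{\sign\bar\varphi(S')}\Big).
\end{equation}
This form needs no assumption on the sample size.
For every \(n\ge2\), its right-hand side is a metric on \(\mathbb{K}^{n,m}\), and \(b\) is an isometry onto that space from the set of graphs on which \(b\) is defined.

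In short, Lemma~\ref{lem:chain} turns distance covariances into intersection sizes, Lemma~\ref{lem:cube} arranges the intersections so that the mean features form a cube, and Theorem~\ref{thm:main} reads the graph distance off that cube.

\section{Applications}\label{sec:app}

\subsection{The Original Statement}

Theorem~\ref{thm:main} departs from the printed theorem in its constants, its bound on \(n\), and its specific representatives.
Lemma~\ref{lem:chain} also shows that each departure is needed.
Nothing in this section is used in the proof above.

\begin{prop}\label{prop:false}
Let \(m\ge2\) and \(\alpha\in(0,1)\).
\begin{enumerate}
\item[(i)] Every sample set \(Q\) satisfies
\[
\delta_{m^2,1/2}(Q,Q)\le m^2-\frac m2\left(\frac{n}{4\log_2n+2}\right)^2.
\]
Hence, for all large \(n\), no choice of representatives makes the printed distance a metric.
\item[(ii)] For \(n=2\), there is no bijection between \(\mathbb{U}^m\) and \(\mathbb{K}^{n,m}\).
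\item[(iii)] If \(n\ge3\) and \(n^2>q\), then no constants \(c_0\) and \(c_1\ne0\) give \(\delta_{c_0,c_1}(Q,Q)=0\) for every \(Q\) in the class of the complete graph.
\end{enumerate}
\end{prop}

\begin{proof}
For (i), let \(x\) be a column of \(Q\).
Shifting and positive scaling do not change \(Z(x)\), so assume that \(\min_ix_i=0\) and \(\mu(x)=1\).
Then \(x\) is a convex combination \(\sum_Aw_Af_A\) over the chain of its nonempty proper upper level sets.
Put \(o(A)=|A|/(n-|A|)\), which lies in \((1/n,n)\).
For \(A\subseteq B\) we have \(\rho(A,B)^2=o(A)/o(B)\).
Group the level sets by the value of \(\lfloor\log_2(n\,o(A))\rfloor\).
There are at most \(2\log_2n+1\) groups, and \(\rho^2\ge1/2\) within each group.
If \(W_1,W_2,\dots\) are the total weights of the groups, then Lemma~\ref{lem:chain} and the Cauchy--Schwarz inequality give
\[
G(x,x)\ge\frac12\sum_\ell W_\ell^2\ge\frac1{4\log_2n+2}.
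\]
By \eqref{eq:mean}, all \(m\) diagonal entries of \(\bar\varphi(Q)\) are at least \(n/(4\log_2n+2)\).
The bound now follows from \eqref{eq:bilinear}.

For (ii), all nonconstant \(x\in\mathbb{R}^2\) have the same \(Z(x)\).
So \(\mathbb{K}^{2,m}\) has one element, whereas \(\mathbb{U}^m\) has at least two.

For (iii), let every column of \(Q\) be \(x=(1-w)f_{\{1\}}+wf_{\{1,2\}}\).
As \(\rho(\{1\},\{1,2\})^2<1\), Lemma~\ref{lem:chain} shows that \(p=G(x,x)\) decreases strictly from \(1\) as \(w\) increases from \(0\) to \(1/2\).
Since \(\theta<1\), we have \(p>\theta\) for small \(w\), and then \(Q\) lies in the class of the complete graph.
In that range
\(\norm{\bar\varphi(Q)}_\mathrm{F}^2=n^2\big(mp^2+m(m-1)(p-\theta)^2\big)\)
is not constant, so by \eqref{eq:bilinear} neither is \(\delta_{c_0,c_1}(Q,Q)\).
\end{proof}

The printed definition of \(\delta\) has the index \(i\) in both arguments of \(\gamma\).
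We have read the second as \(i'\), following the original proof.
The literal reading gives \(\delta(Q,Q)=m^2-\frac1{2n}\sum_i\norm{\varphi(Q_{i,\cdot})}_\mathrm{F}^2\), which by convexity is no larger, so (i) covers it too.

These results apply at practical sizes.
The synthetic data sets of \citet{markham2022kernel} have \(n=600\) and \(m=10\), where (i) gives \(\delta(Q,Q)<-1000\) for every \(Q\).
At \(\alpha=0.1\), Theorem~\ref{thm:main} holds at that size and also at the size of their gene expression data, \(n=517\) and \(m=11\).

\subsection{The Standard Critical Value}

By \eqref{eq:mean}, the feature map compares \(G\) with \(q/n^2\), whereas the independence test of \citet{szekely2007} compares it with \(q/n\).
To match that test, one would divide the sum over \(i'\) in Definition~\ref{def:map} by \(n\), which gives
\[
\bar\varphi(S)_{j,k}=G(x^j,x^k)-\frac qn\,1_{j\ne k}.
\]
This change does not rescue the printed theorem.
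Lemma~\ref{lem:chain}, applied to upper level sets, gives \(0\le G\le1\).
So for \(n\ge q\), all entries of \(\bar\varphi(Q)\) lie in \([-1,1]\), and \(\delta(Q,Q)\ge m^2/2>0\).

Theorem~\ref{thm:main}, however, holds for this normalization too, with a different \(n_0\).
Take \(\theta=q/n\) and \((t,r,s)=(0,1,m)\).
Since \(g(1,0)=(n-1)^{-2}\) and \(\Delta\to1/m^2\), conditions \eqref{eq:sizes} hold for every \(\alpha\) once \(n\) is large.
The rest of the proof is unchanged, except that \(\lambda\) and \(\varepsilon\) are divided by \(n\).

\section{Discussion}\label{sec:disc}

The structural claim of \citet{markham2022kernel} survives the failure of their formula.
Given enough samples, the classes of sample sets correspond exactly to the unconditional equivalence classes of ancestral graphs, and an affine function of the kernel on suitable representatives equals the graph distance.
One family of matrices gives the existence of \(b\), its bijectivity, the metric axioms and the isometry together.

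The theorem concerns classes and their representatives.
By Proposition~\ref{prop:false}(iii), it does not extend to raw kernel sums between arbitrary data sets, for which one should take signs first, as in \eqref{eq:free}.
Our counterexamples do not bear on the clustering performance reported in the original experiments.
We have not tried to minimize \(n_0\), and we leave open the least sample size at which every graph on \(m\) vertices occurs.

\end{document}
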